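# Finer Sampling Slows Down Determinant-Based Active Learning of Time-Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process time-series model can be learned actively by exciting the system with consecutive ramps, each chosen to maximize the determinant of its predictive covariance under a safety constraint. We ask how this rule depends on the number $m$ of measurements per ramp. For large $m$ it selects almost the longest admissible ramp, whatever the data. On a box of inputs it shuttles along one diagonal for $m^{\Theta(m)}$ steps. We determine the resulting learning curve. As $m\to\infty$, the predictive variance converges to a staircase that drops only after about $m^3,m^7,m^{11},\dots$ ramps. For a start on the diagonal, its levels are Poisson tail probabilities. With $n$ ramps and $m=(\log n)^\theta$, $\theta>1$, the variance is $n^{-1/(4\theta-3)+o(1)}$. Including the measurement noise in the determinant removes the slowdown.

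## 1 Introduction

Active learning of a time-series model chooses the input signal while the experiment is running. Zimmer, Meister and Nguyen-Tuong [1] build this signal from consecutive ramps and fit a Gaussian process (GP) with a nonlinear exogenous (NX) input structure. Each ramp is measured at $m$ points. Among the ramps judged safe, the algorithm selects the one whose $m\times m$ predictive covariance has the largest determinant. They prove that the average determinant tends to zero, and they use $m=5$ in their experiments.

A ramp is a continuous signal, and $m$ only says how often it is sampled. It is therefore natural to ask what happens when the sampling becomes finer. One might expect the rule to approach a sensible continuous-time criterion, and the extra measurements to help.

We show that exploration stalls instead. The determinant contains a factor that grows roughly like the ramp length to the power $m^2$, and the data need a very long time to compete with it. Our contributions are as follows.

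- For arbitrary data and safety constraints, the selected ramp is almost as long as possible. On a box, the rule stays near one diagonal for $m^{\Theta(m)}$ steps.
- We find the limit of the predictive variance after polynomially many ramps, and its exact decay exponent when $m$ is a power of $\log n$. For example, $m=\log^2 n$ gives the rate $n^{-1/5+o(1)}$, while $n^{-1+o(1)}$ is achievable.
- The shuttling also occurs with the safety model of [1] switched on, and with Matérn kernels.

Section 2 reviews earlier work and Section 3 describes the setting. Section 4 states the results, and Section 5 evaluates the formulas. All proofs are in the Appendix.

## 2 Related Work

The analysis in [1] rests on the information-gain bounds of Srinivas et al. [2], whose sharp orders are now known [3]. It controls determinants for fixed $m$, so our results do not contradict it. The discretization of trajectories has been studied for evaluating the safety constraint [4, 5]. Other exploration criteria for dynamic systems are proposed in [6, 7]. We know of no analysis of how the discretization changes what the determinant rule explores.

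Determinant criteria for GPs go back to maximum entropy sampling [8]. Their preference for the boundary of the domain is well known for pointwise measurements [9, 10]. Closest in spirit is [11], where D-optimal designs become maximin distance designs as correlations vanish. For nearly flat kernels, prior determinants reduce to Vandermonde expressions [12]. Both limits change the kernel and concern a single design. Here the kernel is fixed, and we follow a sequential rule while its data accumulate.

We use three known facts about the Gaussian kernel: its determinant on a regular grid [13], an explicit basis of its function space [14], and the control of conditional variances by polynomial interpolation (see [15]). Lemma 3 adapts the classical Remez inequality to posterior determinants.

## 3 Determinant-Based Exploration with Ramps

### 3.1 Trajectories and the Gaussian Process

Inputs lie in a box $\Pi\subset\mathbb R^{d_1}$ with nonempty interior, centered at the origin, where $d_1\ge2$. Ramp $i$ joins the knots $\eta_{i-1},\eta_i\in\Pi$:
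$$u_{(i-1)m+j}=\eta_{i-1}+\tfrac jm(\eta_i-\eta_{i-1}),\qquad 1\le j\le m.$$
Set $u_t=\eta_0$ for $t\le0$, and $\eta_{-1}=\eta_0$. The model input is the *window* $x_t=(u_t,\dots,u_{t-d_2+1})\in X=\Pi^{d_2}$, of dimension $d=d_1d_2$. We write $x^{(l)}$ for the entry of $x$ at lag $l$.

The unknown function $f$ has a centered GP prior with kernel
$$k(x,x')=e^{-|x-x'|^2/2},\qquad |x|=\|\Lambda x\|_2,$$
where $\Lambda$ is diagonal and positive. Each window is measured with independent Gaussian noise of variance $\sigma^2>0$. For a finite set $S$, let $K(S)$ be the prior covariance of $f(S)$ and $\Sigma_n(S)$ its posterior covariance after $n$ ramps. The posterior variance at $x$ is $v_n(x)$.

A constant input $u$ gives the *steady window* $\iota u=(u,\dots,u)$. We measure inputs by $|u|=|\iota u|$. Every window of every ramp is within $O(1/m)$ of a steady window.

Let $\tau_i(\eta)$ be the $m$ windows of ramp $i$ if it ends at $\eta$. Its length is $\ell_i(\eta)=|\eta-\eta_{i-1}|$. The windows with $j\ge d_2-1$ form its *straight part* $\tau_i'(\eta)$. They lie on a line with spacing $\ell_i(\eta)/m$.

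We call $\eta$ *regular* if $d_2\le2$ or $|\eta-2\eta_{i-1}+\eta_{i-2}|\ge m^{-2}$. This excludes at most a tiny ball around the exact continuation of the previous ramp.

### 3.2 The Safety Condition

At step $i$, the end point must lie in a feasible set $\Pi_i\subseteq\Pi$, which may depend on the past. In [1], a second GP models a safety function $g$, and
$$\Pi_i=\{\eta\in\Pi:\ \Pr(g\ge0\text{ on }\tau_i(\eta)\mid\text{past safety measurements})>1-\alpha\}.\tag{1}$$
Exploration without a safety constraint is the case $\Pi_i=\Pi$.

### 3.3 The Algorithm

Fix initial knots $\eta_0,\dots,\eta_{n_0}$, independent of $m$. For $i>n_0$, the algorithm selects $\eta_i\in\Pi_i$ with
$$\det\Sigma_{i-1}(\tau_i(\eta_i))\ \ge\ \tfrac12\sup_{\eta\in\Pi_i}\det\Sigma_{i-1}(\tau_i(\eta)).\tag{2}$$
The factor $\frac12$ allows for inexact optimization. As in [1], no noise is added to the matrix in (2).

From Theorem 2 on, we assume that no coordinate of $\eta_{n_0}$ is zero. There is then a unique corner $a$ of $\Pi$ farthest from $\eta_{n_0}$. We call $[-a,a]$ *the diagonal*. Let $P$ be the polygonal path through $\eta_0,\dots,\eta_{n_0},a,-a$.

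**Condition (S).** For some $\rho>0$ independent of $m$, each $\Pi_i$ contains all $\eta\in\Pi$ for which $\tau_i(\eta)$ stays within $\rho$ of $\iota P$.

This holds automatically without a safety constraint. Theorem 3 gives a case in which it holds for (1).

## 4 Theoretical Results

Constants $c,C>0$ may depend on the model, the initial knots and $\rho$, but not on $m$ or $n$. All statements are for sufficiently large $m$. For a horizon of $n$ ramps, put
$$M=nm,\qquad L=\log M,\qquad D=\min\{j:j!\ge M\},\qquad \Delta=(D/m)^2.$$
Then $D\sim L/\log L$ and $D\le L\le D\log D$.

### 4.1 Safe Exploration

For a set $S$ of distinct points, write
$$\log\det\Sigma(S)=\log\det K(S)-J(S).\tag{3}$$
Here $J(S)\ge0$ is twice the mutual information between $f(S)$ and the measurements, with their locations held fixed. Define $J(\mathcal L)$ in the same way for a whole line $\mathcal L$. The first two lemmas estimate the two terms in (3).

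**Lemma 1.** *The straight part of a ramp of length $\ell>0$ has $\log\det K=F(\ell)$, where $m^2/2\le\ell F'(\ell)\le m^2$. For $n_0<i\le n$ and every regular $\eta\in\Pi_i$,*
$$\det\Sigma_{i-1}(\tau_i'(\eta))\le e^{CL}\det\Sigma_{i-1}(\tau_i'(\eta_i)).\tag{4}$$

**Lemma 2.** *Let $G=\sum_{j=0}^{D-1}\log(M/j!)$. After any $M$ or fewer measurements in $X$, every point $p\in X$ and every line $\mathcal L$ through $p$ satisfy*
$$J(\mathcal L)\le G+CD^2-\frac{\big(\log^+(Mv(p))\big)^2}{4\log 3D}.$$

Thus the data term is $O(L^2)$, while the prior term varies on the scale $m^2$.

**Theorem 1.** *For arbitrary nonempty feasible sets, every $i>n_0$ and every regular $\eta\in\Pi_i$,*
$$\ell_i(\eta_i)\ge\ell_i(\eta)\exp\big(-C\log^2(im)/m^2\big).$$

To find the true duration of this behavior, we compare the data terms of different ramps. The next lemma says that a posterior determinant grows no faster than a polynomial of degree $O(D^2)$.

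**Lemma 3.** *Let $S_t$, $0\le t\le1$, consist of $2D$ points of $X$, each affine in $t$. Let $I\subseteq[0,1]$ be a closed interval of length at least $c$. Suppose that for some $t\in I$ the points are equally spaced on a line, with spacing at least $c/D$. After any $M$ or fewer measurements in $X$,*
$$\det\Sigma(S_1)\le e^{CD^2}\max_{t\in I}\det\Sigma(S_t).$$

**Theorem 2.** *Let $a_i=(-1)^{i-n_0-1}a$.*

*(a) If (S) holds and $\Delta\le c$, then $|\eta_i-a_i|\le C\Delta$ for all $n_0<i\le n$.*

*(b) Let $\Pi_i=\Pi$ and fix a sufficiently small $\varepsilon>0$. The first index $T>n_0$ for which $\eta_T$ is farther than $\varepsilon$ from the diagonal satisfies $m^{c_\varepsilon m}\le T\le m^{Cm}$.*

The safety model does not prevent the shuttling. In the next theorem, the initial ramps may lie in an arbitrarily small region.

**Theorem 3.** *Let $g$ be drawn from the safety GP, with constant mean and Gaussian kernel, and measured with the Gaussian noise that this GP assumes. Use (1) with any $\alpha\in(0,1)$. Suppose the initial knots lie on the diagonal and are not all equal. Let $A$ be the event that $g(\iota u)>0$ for all $u\in[-a,a]$. Then*
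$$\lim_{\rho\to0}\limsup_{m\to\infty}\Pr\big(A\text{ occurs and (S) fails for this }\rho\big)=0.$$

The shuttling also does not require an analytic kernel.

**Theorem 4.** *Replace $k$ by a Matérn kernel of smoothness $\nu>0$, and let $d_2\le2$. Under (S), for $n_0<i\le n\le cm^{2\nu/d}$,*
$$|\eta_i-a_i|\le C(nm)^{d/(2\nu+d)}/m.$$

### 4.2 Decay of Predictive Variance

We return to the Gaussian kernel. Theorem 2 confines the input to a tube of width $O(\Delta)$. Conversely, the algorithm learns almost as much as possible at that width.

**Lemma 4.** *Assume (S), $\Delta\le c$ and $n\ge L^{d+2}$. There is a step $i\in(n/2,n]$ with the following property. For every $\eta\in\Pi$ within $\Delta$ of $a_i$, and every $p\in X$ on the line through $\tau_i'(\eta)$,*
$$v_n(p)\le M^{-1}\exp\big(CL/\sqrt{\log L}\big).$$

When $n$ is polynomial in $m$, we have $\Delta=m^{-2+o(1)}$. A derivative of order $q$ across the tube becomes visible when $M\Delta^{2q}\approx1$, that is, when $n\approx m^{4q-1}$.

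We say that $\Lambda$ has *product form* if each entry is a lag factor times a channel factor. This covers $d_2=1$ and all isotropic kernels.

**Theorem 5.** *Assume (S), and let $\Lambda$ have product form. Let $m\to\infty$ and $n=m^{b+o(1)}\ge n_0+2$, where $4q-1<b<4q+3$ for an integer $q\ge0$. Write $f_0=f\circ\iota$. Then, uniformly in $u\in\Pi$,*
$$v_n(\iota u)\ \longrightarrow\ \operatorname{Var}\big(f_0(u)\ \big|\ f_0\text{ on }P,\ \text{and }\partial^\beta f_0\text{ on }[-a,a]\text{ for }|\beta|\le q\big).$$
*The limit is positive outside finitely many lines. If the initial knots lie on the diagonal, it equals*
$$\Pr\big(\operatorname{Poisson}(r^2)>q\big),\qquad r=\operatorname{dist}(u,\mathbb Ra).\tag{5}$$

In particular, $m^{2.99}$ ramps give asymptotically the same predictive variance as the first two selected ramps. No polynomial number of ramps makes the variance vanish.

For longer horizons, we compare ramps that share a start point with an executed ramp, as in the corrected Theorem 2 of [1]. Let
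$$V_n=\min_{n_0<i\le n}\ \max_{\eta\in\Pi}\ v_n\big(\text{last window of }\tau_i(\eta)\big).$$
For $d_2=1$ this is simply $\max_\Pi v_n$.

**Theorem 6.** *Assume (S). If $n\to\infty$ and $m=(\log n)^{\theta+o(1)}$ with $\theta>1$, then*
$$V_n=n^{-\frac1{4\theta-3}+o(1)}.$$

For comparison, suppose that one maximizes $\det(\Sigma+\sigma^2I)$ over $\Pi$ instead. The standard argument of [2], recalled at the end of Appendix A.1, gives
$$V_n\le C\log^{d+1}(nm)/n.\tag{6}$$
Then a number of ramps polylogarithmic in $m$ makes the variance vanish.

## 5 Evaluations

The following values come from the closed-form expressions. They are not simulations. The table shows the limit (5) at one and two length scales from the diagonal. The prior variance is $1$.

| Number of ramps $n=m^b$ | $r=1$ | $r=2$ |
|---|---|---|
| $0<b<3$ | 0.632 | 0.982 |
| $3<b<7$ | 0.264 | 0.908 |
| $7<b<11$ | 0.080 | 0.762 |
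| $11<b<15$ | 0.019 | 0.567 |

By (6), every entry becomes zero when the noise is included in the determinant.

The preference for length is already strong at $m=5$. For $d_2\le2$, formula (12) below shows that extending a ramp from one to two length scales multiplies its prior determinant by about $3\cdot10^5$.

## 6 Conclusions

The noise-free determinant and the information gain lead to different exploration on finely sampled trajectories. The former nearly maximizes ramp length, and we have determined how long this lasts and what it costs. Adding $\sigma^2I$ inside the determinant avoids the problem.

Our results are asymptotic in $m$ and assume fixed hyperparameters and no numerical jitter. Theorem 1 covers every safety constraint, but the learning curves need (S). We have not determined them when an unknown safety boundary limits the ramps, nor at the critical exponents $b=3,7,11,\dots$. We do not claim that Theorem 4 is sharp.

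## Appendix

Put $R=\max(1,\operatorname{diam}X)$. Since $M\ge m$, we may take $D$ to be large.

### A.1 Standard Tools

**Posterior variances.** Let $H$ be the reproducing kernel Hilbert space and $\phi(x)=k(x,\cdot)$. Each $w\in H$ defines a Gaussian variable $f[w]$, with $f[\phi(x)]=f(x)$. For measured windows $x_t$, let $\mathcal E(h)=\|h\|^2+\sigma^{-2}\sum_t h(x_t)^2$. Gaussian conditioning gives
$$\operatorname{Var}(f[w]\mid\text{data},f[w_1],\dots,f[w_r])=\max_{0\ne h\perp w_1,\dots,w_r}\frac{\langle h,w\rangle^2}{\mathcal E(h)}.\tag{7}$$
The posterior standard deviation $s(w)$ of $f[w]$ is a seminorm, and $s(w)\le\|w\|$. If a growing number of measured windows lie within $o(1)$ of $x$, averaging their outputs shows that $v(x)\to0$. We call this *local averaging*.

**A basis.** In orthonormal coordinates $y$ centered at any point $p$, the functions $e_\beta=y^\beta e^{-|y|^2/2}/\sqrt{\beta!}$ form an orthonormal basis of $H$ [14]. Multiplication by a coordinate has norm at most $\sqrt{j+1}$ on the span of the $e_\beta$ with $|\beta|\le j$. So a product $Q$ of $r$ affine functions with bounded coefficients satisfies
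$$\|Q\,\phi(p)\|^2\le C^r r!\qquad(p\in X).\tag{8}$$
The $r$-th derivative of $\phi$ in a unit direction has squared norm $(2r-1)!!\le2^rr!$.

For an affine subspace $E$, let $H_E$ be the closed span of $\phi(E)$, and let $\pi x$ be the point of $E$ nearest to $x$. By Pythagoras, the projection of $\phi(x)$ onto $H_E$ is $k(x,\pi x)\phi(\pi x)$.

**Interpolation.** Interpolating a smooth Hilbert-valued curve $\Psi$ at $r$ nodes $t_j$ gives an error at $t$ of norm at most $\prod_j|t-t_j|\max\|\Psi^{(r)}\|/r!$. For equally spaced nodes spanning an interval $I\subseteq[0,1]$, the absolute Lagrange weights at $t=1$ sum to at most $(2(r-1)/|I|)^{r-1}/(r-1)!$. Thus every seminorm $s\le\|\cdot\|$ satisfies
$$s(\Psi(1))\le(2e/|I|)^{r-1}\max_I s(\Psi)+\max_{[0,1]}\|\Psi^{(r)}\|/r!.\tag{9}$$

**Information.** For a closed subspace $W\subseteq H$ with projection $P_W$, let $B_W=[\langle P_W\phi(x_s),\phi(x_t)\rangle]_{s,t}$. By symmetry of mutual information, the quantities $J(S)$ and $J(\mathcal L)$ are instances of
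$$J(W)=\log\det(\sigma^2I+B_H)-\log\det(\sigma^2I+B_H-B_W).$$
Hence $J$ is continuous along increasing unions, and for $W\subseteq W'$,
$$0\le J(W')-J(W)\le\sigma^{-2}\sum_t\|(P_{W'}-P_W)\phi(x_t)\|^2.\tag{10}$$

Theorem 5 of [2] states that any $M$ points of $X$ have $\log\det(I+\sigma^{-2}K)\le CL^{d+1}$. By the chain rule, some step $i\in(n/2,n]$ has
$$\log\det\big(I+\sigma^{-2}\Sigma_{i-1}(\tau_i(\eta_i))\big)\le CL^{d+1}/n.$$
For $n\ge L^{d+2}$, this implies
$$\operatorname{tr}\Sigma_{i-1}(\tau_i(\eta_i))\le CL^{d+1}/n.\tag{11}$$
If the rule maximizes $\det(\Sigma+\sigma^2I)$ and $n>2n_0$, the log-determinant bound applies to every candidate at that step. It then bounds the variance at each candidate window, which proves (6).

### A.2 Proofs on Exploration

**Proof of Lemma 1.** For $r$ collinear points with spacing $h$, we have $K_{jl}=e^{-j^2h^2/2}e^{jlh^2}e^{-l^2h^2/2}$. Vandermonde's formula gives, as in [13],
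$$\det K=\prod_{j=1}^{r-1}(1-e^{-jh^2})^{r-j},\qquad \frac{d\log\det K}{d\log h}=\sum_{j=1}^{r-1}(r-j)\frac{2jh^2}{e^{jh^2}-1}\le r^2.\tag{12}$$
For a straight part, $m-d_2\le r\le m$ and $jh^2\le R^2/m$. The derivative is therefore $(1-o(1))m^2$, which proves the first claim.

If $d_2\le2$, then (4) follows from (2). Otherwise put $z=\eta-2\eta_{i-1}+\eta_{i-2}$. For $1\le j\le d_2-2$, consider the linear function
$$Q(x)=\langle x^{(j-1)}-2x^{(j)}+x^{(j+1)},\,z/|z|\rangle.$$
It equals $|z|/m\ge m^{-3}$ at the $j$-th window $p_j$ of $\tau_i(\eta)$ and vanishes at the other windows of that ramp. Use $Q\phi(p_j)$ in (7). The variance at $p_j$, given the data and the exact values at the other windows, is at least $cm^{-6}/M$. Therefore
$$\det\Sigma_{i-1}(\tau_i(\eta))\ge e^{-CL}\det\Sigma_{i-1}(\tau_i'(\eta)).$$
Conditional variances are at most one, so $\det\Sigma_{i-1}(\tau_i(\eta_i))\le\det\Sigma_{i-1}(\tau_i'(\eta_i))$. Now apply (2). ∎

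**Proof of Lemma 2.** Center the coordinates at $p$, with $y_1$ along $\mathcal L$. The functions $\psi_j=e_{(j,0,\dots,0)}$ form an orthonormal basis of $H_{\mathcal L}$. Let $\omega_j$ be the variance of $f[\psi_j]$ given the data and $f[\psi_0],\dots,f[\psi_{j-1}]$. Then $J(\mathcal L)=-\sum_{j\ge0}\log\omega_j$.

Taking $h=\psi_j$ in (7) gives $1/\omega_j\le1+\sigma^{-2}MR^{2j}/j!$. For $j<D$, this yields
$$-\log\omega_j\le\log(M/j!)+C(j+1).$$
For $j\ge D$ we have $M/j!\le D^{-(j-D)}$, so $1/\omega_j\le1+e^{CD-(j-D)}$. These terms contribute $O(D^2)$ in total. Thus $J(\mathcal L)\le G+CD^2$.

Now suppose that $U=\log(Mv(p))$ is positive. Choose $h$ with $\mathcal E(h)=1$ and $h(p)^2=v(p)$. Let $h_0$ be its projection onto the span of the $e_\beta$ with $|\beta|\le2D$. On $X$,
$$|h-h_0|^2\le\sum_{|\beta|>2D}e_\beta^2\le\frac{R^{4D}}{(2D)!}\le\frac1M,$$
where we used $(2D)!\ge M\,D!$. Hence $\mathcal E(h_0)\le C$, and also $h_0(p)=h(p)$.

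For $j<D$, the function $h_j=y_1^jh_0$ is orthogonal to $\psi_0,\dots,\psi_{j-1}$. It satisfies $\langle h_j,\psi_j\rangle=\sqrt{j!}\,h(p)$ and $\mathcal E(h_j)\le C(3D)^j$. By (7),
$$-\log\omega_j\le\log(M/j!)-U+j\log3D+C.$$
Use this bound for $0\le j\le U/(2\log3D)$. These indices are below $D$, since $U\le L\le D\log D$. There are at least $U/(2\log3D)$ of them, and each saves $U/2$. ∎

**Proof of Theorem 1.** Take $n=i$. We may assume $\ell_i(\eta)>\ell_i(\eta_i)$, and then (4) forces $\ell_i(\eta_i)>0$. By (3), (4) and Lemmas 1 and 2,
$$\frac{m^2}2\log\frac{\ell_i(\eta)}{\ell_i(\eta_i)}\le J(\tau_i'(\eta))+CL\le G+CD^2+CL\le CL^2.\qquad∎$$

**Proof of Lemma 3.** Let $N=2D$, and write the points as $p_1(t),\dots,p_N(t)$. In the exterior power $\bigwedge^NH$, put
$$\Psi(t)=\phi(p_1(t))\wedge\dots\wedge\phi(p_N(t)).$$
The posterior covariance operator lies between zero and the identity. Its exterior power therefore defines a seminorm $s\le\|\cdot\|$, with $s(\Psi(t))^2=\det\Sigma(S_t)$.

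Let $r=\kappa D^2$ for an integer $\kappa\ge1$. Each point moves with speed at most $R$. The Leibniz rule and the Cauchy–Schwarz inequality give
$$\frac{\|\Psi^{(r)}\|}{r!}\le(\sqrt2R)^r\sum_{r_1+\dots+r_N=r}\ \prod_j\frac1{\sqrt{r_j!}}\le(\sqrt2R)^r\Big(\frac{2^{r+N}N^r}{r!}\Big)^{1/2}\le(C/D)^{r/2},$$
with $C$ independent of $\kappa$.

At the equally spaced configuration, (12) and Lemma 2 give $\det\Sigma(S_t)\ge e^{-CD^2\log D}$. For a large constant $\kappa$, the remainder in (9) is therefore at most $\max_I s(\Psi)$. The other term in (9) has the factor $e^{O(D^2)}$, which proves the lemma. ∎

**Proof of Theorem 2(a).** We use induction on $i$ and drop the step index from $\ell$ and $\Sigma$. The start $u=\eta_{i-1}$ is either $\eta_{n_0}$ or within $C\Delta$ of $-a_i$. We only use that it lies in a small fixed neighborhood of one of these points. The upper limit on $\Delta$ can thus be chosen after $C$.

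Reflect the axes so that $a_i$ has positive coordinates. Those of $u$ are then negative and bounded away from zero. With $w_j$ the weights of the norm,
$$\ell(a_i)^2-\ell(\eta)^2=\sum_jw_j(a_{i,j}-\eta_j)(a_{i,j}+\eta_j-2u_j).$$
Both $a_{i,j}-\eta_j$ and $a_{i,j}+\eta_j$ are nonnegative. Hence
$$\ell(a_i)-\ell(\eta)\ge c_1|\eta-a_i|\qquad(\eta\in\Pi).\tag{13}$$

Put $\varrho=|\eta_i-a_i|$ and $\eta(t)=a_i+t(\eta_i-a_i)$. For $t\le t_0=\min(c_1/2,\rho/(2R))$, the point $\eta(t)$ is feasible by (S). By (13),
$$\ell(\eta(t))\ge\max\{\ell(\eta_i)+c_1\varrho/2,\ \ell(a_i)/2\}.\tag{14}$$
If $\varrho t_0/3\le2m^{-2}$, we are done. Otherwise one of the intervals $[0,t_0/3]$ and $[2t_0/3,t_0]$ gives only regular points. Call it $I$. By (4), $\ell(\eta_i)>0$.

Let $w=\lfloor m/(4D)\rfloor\ge m/(8D)$. Let $S_t$ be the windows of $\tau_i(\eta(t))$ with indices $m,m-w,\dots,m-(2D-1)w$. For $t\in I\cup\{1\}$ they are distinct and lie on the line $\mathcal L$ of the straight part. Interpolating $\phi$ along $\mathcal L$ at these $2D$ points shows that, for $x\in X$,
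$$\operatorname{dist}\big(\phi(\pi x),\operatorname{span}\phi(S_t)\big)^2\le(2R^2)^{2D}/(2D)!\le1/M.$$
By (10), $0\le J(\tau_i'(\eta(t)))-J(S_t)\le J(\mathcal L)-J(S_t)\le\sigma^{-2}$. Consequently,
$$\log\det\Sigma(\tau_i'(\eta(t)))=\log\det\Sigma(S_t)+\tilde F(\ell(\eta(t)))+O(1),$$
where $\tilde F$ is the difference of the two prior log-determinants. By (12), $\ell\tilde F'(\ell)\ge m^2/2-4D^2\ge m^2/4$.

Now (4) and (14) give, for all $t\in I$,
$$\log\det\Sigma(S_t)\le\log\det\Sigma(S_1)-cm^2\varrho+CL.$$
Lemma 3 then yields $cm^2\varrho\le CD^2+CL$. Since $L\le D^2$, we get $\varrho\le C\Delta$. ∎

**A test polynomial.** Since $d_1\ge2$, there are affine functions $\chi_0,\dots,\chi_{n_0+1}$ with unit gradients such that $\chi_0$ vanishes on the diagonal and $\chi_j$ vanishes on $[\eta_{j-1},\eta_j]$ for $j\ge1$. Comparing volumes gives a constant $c_2>0$ and a point $u^*\in\Pi$ with $|\chi_j(u^*)|\ge2c_2$ for all $j$. Define
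$$Q_r(x)=\chi_0(x^{(0)})^r\prod_{j=1}^{n_0+1}\chi_j(x^{(0)}).\tag{15}$$
If $\eta_{n_0+1},\dots,\eta_n$ are within $\varepsilon$ of the diagonal, then $|Q_r|\le C\varepsilon^r$ at all windows measured so far.

**Proof of Theorem 2(b).** If $n\le m^{c'm}$, Stirling's formula gives $D\le5c'm$. For small $c'$, part (a) proves the lower bound.

For the upper bound, let $\varepsilon\le c_2/2$, $r=\kappa m$ and $n=m^{(\kappa+2)m}$, with $\kappa$ a large integer. Suppose that $T>n$. At the step $i$ given by (11), the inequality of arithmetic and geometric means yields
$$\log\det\Sigma_{i-1}(\tau_i(\eta_i))\le-mL+O_\kappa(m\log m).\tag{16}$$

Choose a regular $\eta\in\Pi$ within $2m^{-2}$ of $u^*$. Its ramp has length at least $c_2$. Let $p_1,\dots,p_{m'}$ be its straight part, with unit direction $e$, and put $Z_j(x)=\prod_{l\ne j}\langle x-p_l,e\rangle$. Then $|Z_j|\le R^m$ on $X$, and
$$|Z_j(p_j)|=(\ell_i(\eta)/m)^{m'-1}(j-1)!\,(m'-j)!\ge c^m.$$
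Use $Z_j\phi(p_j)$ in (7), together with (8). The variance at $p_j$, given the data and the exact values at the other $p_l$, is at least $c^m/M$.

For the last $\lfloor c_3m\rfloor$ windows, the current input is within $c_2$ of $u^*$. For these, use $Z_jQ_r\phi(p_j)$ instead. By (8), its squared norm is at most $m^{(\kappa+1+o(1))m}\le M\varepsilon^{2r}$. Its energy is therefore at most $C^mM\varepsilon^{2r}$, and the variance bound improves to $c^m4^r/M$.

Multiply these bounds, and treat the windows outside the straight part as in Lemma 1. This gives
$$\log\det\Sigma_{i-1}(\tau_i(\eta))\ge-mL+(c\kappa-C)m^2-O_\kappa(m\log m),$$
with $c,C$ independent of $\kappa$. For large $\kappa$, this and (16) contradict (2). ∎

**Proof of Theorem 3.** Let $\mathcal F_i$ be generated by the safety measurements of the first $i$ ramps. Rule (2) does not use the values of $f$, so (1) is computed from the true conditional law of $g$.

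The paths of $g$ are analytic. So $A$ is determined by $g\circ\iota$ on one nondegenerate initial ramp, and $1_A$ is an $L^1$ limit of bounded continuous functions of finitely many such values. Local averaging estimates each value consistently as $m\to\infty$. Hence there are events $A^{(m)}\in\mathcal F_{n_0}$ with $\Pr(A\triangle A^{(m)})\to0$.

Let $A_\rho$ be the event that $g>0$ on the closed $\rho$-neighborhood of $\iota P=\iota[-a,a]$. By continuity, $A_\rho\uparrow A$ as $\rho\downarrow0$. Condition (S) holds if the martingale $\Pr(A_\rho^c\mid\mathcal F_i)$ stays below $\alpha$ for all $i\ge n_0$. Doob's maximal inequality, applied on $A^{(m)}$, gives
$$\Pr\big(A^{(m)}\text{ occurs and (S) fails}\big)\le\Pr(A^{(m)}\setminus A_\rho)/\alpha.$$
Let $m\to\infty$ and then $\rho\to0$. ∎

**Proof of Theorem 4.** Write the kernel as $k_\nu(r)=2^{1-\nu}\Gamma(\nu)^{-1}r^\nu\mathsf K_\nu(r)$. The Bessel recurrences give $rk_\nu'(r)=2\nu(k_\nu(r)-k_{\nu+1}(r))$. All windows of a ramp are collinear, so its prior log-determinant satisfies
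$$\ell F'(\ell)=2\nu\big(m-\operatorname{tr}(K_\nu^{-1}K_{\nu+1})\big),$$
where $K_\nu$ and $K_{\nu+1}$ are the two Gram matrices.

Let $Z$ be a Matérn-$(\nu+1)$ process on the line. The trace is the expected squared norm of the minimal Matérn-$\nu$ interpolant of $Z$. That norm is equivalent to the Sobolev norm of order $\nu+\frac12$.

For a fixed smooth cutoff $\chi$ equal to one on $[0,R]$, the function $\chi Z$ is also an interpolant. Its expected squared Fourier transform is the convolution of $|\hat\chi|^2$ with the spectral density of $Z$, which is $O((1+\omega^2)^{-\nu-3/2})$. The trace is thus at most $C\int(1+\omega^2)^{-1}d\omega$, and $\ell F'(\ell)\ge\nu m$.

Corollary 7 of [3] bounds $\log\det(I+\sigma^{-2}K)$ by $CM^{d/(2\nu+d)}$ for any $M$ points of a fixed cube. This also bounds $J$. By induction and (S), the corner $a_i$ is feasible. Then (2) and (3) give $\ell_i(a_i)-\ell_i(\eta_i)\le CM^{d/(2\nu+d)}/m$, and (13) completes the induction. ∎

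### A.3 Proofs on the Predictive Variance

**Proof of Lemma 4.** Take the step $i$ from (11). We have $i\ge n_0+2$ for large $m$. With $w=\lfloor m/(4D)\rfloor$, split the last $wD$ windows of the selected ramp into $w$ progressions of $D$ points and step $w$. One of them, $S$, has mean variance at most $CL^{d+1}/M$. Hence
$$\log\det\Sigma_{i-1}(S)\le-DL+CD\log L.$$
By Theorem 2(a), the spacing of $S$ is of order $1/D$. Formula (12) and the inequality $D^j/j!\le e^D$ give
$$\log\det K(S)\ge\sum_{j<D}\log\frac{c^jj!}{D^{2j}}\ge-\sum_{j<D}\log j!-CD^2.$$
Therefore $J(\tau_i'(\eta_i))\ge J(S)\ge G-CD^2$.

Let $\eta\in\Pi$ be within $\Delta$ of $a_i$. It is feasible by (S). It is regular because $|\eta-2\eta_{i-1}+\eta_{i-2}|\ge2|a|-C\Delta$. Moreover $\ell_i(\eta_i)\le\ell_i(a_i)\le\ell_i(\eta)+\Delta$, so
$$F(\ell_i(\eta_i))-F(\ell_i(\eta))\le Cm^2\Delta=CD^2.$$
By (3) and (4), the line through $\tau_i'(\eta)$ has $J(\mathcal L)\ge G-CD^2$. Lemma 2 now gives
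$$\log^+(Mv_{i-1}(p))\le CD\sqrt{\log D}\le CL/\sqrt{\log L}.$$
Finally, $v_n\le v_{i-1}$. ∎

**Proof of Theorem 5.** Here $M=m^{b+1+o(1)}$ and $\Delta=m^{-2+o(1)}$. Put $\phi_0=\phi\circ\iota$. Let $W$ be the closed span of $\phi_0(u)$ for $u\in P$ and of $\partial^\beta\phi_0(u)$ for $u\in[-a,a]$, $|\beta|\le q$. The claimed limit is $\operatorname{dist}(\phi_0(u),W)^2$. Since $\sqrt{v_n}$ is 1-Lipschitz, pointwise convergence suffices.

*Upper bound.* Let $s_n$ be the posterior seminorm. Since $s_n\le\|\cdot\|$, it suffices to show that $s_n\to0$ on a set whose span is dense in $W$. For $\phi_0(u)$ with $u\in P$, this follows from Theorem 2(a) and local averaging over the first $n_0+2$ ramps.

If $q\ge1$, Lemma 4 applies and gives a step $i$. By symmetry and passing to subsequences, assume $a_i=a$. Fix $t\in(0,1]$, and let $p(\eta)$ be the window with entries
$$p(\eta)^{(l)}=\eta_{i-1}+(t-l/m)(\eta-\eta_{i-1}).$$
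For large $m$, it lies in $X$ and on the line through $\tau_i'(\eta)$. The affine maps $p$ converge to $\eta\mapsto\iota(-a+t(\eta+a))$.

For $|\beta|\le q$, form the difference quotient of order $\beta$ of $\phi\circ p$ at $a$. Use steps of length $\Delta/q$ along the coordinate axes, pointing into $\Pi$. By smoothness of $\phi$, it converges in $H$ to $t^{|\beta|}\partial^\beta\phi_0((2t-1)a)$. By Lemma 4, its posterior seminorm is at most
$$C\Delta^{-q}M^{-1/2+o(1)}=m^{(4q-1-b)/2+o(1)}\to0.$$
This proves the upper bound.

*Lower bound.* Let $h=\phi_0(u)-P_W\phi_0(u)$, and assume $h\ne0$. It lies in $H_E$, where $E=\iota\mathbb R^{d_1}$, so $|h(x)|\le|h(\pi x)|$. Because $\Lambda$ has product form, $\pi x$ is the steady window at a convex combination of the entries of $x$.

From ramp $n_0+3$ on, all these entries are within $C\Delta$ of the diagonal. The derivatives of $h\circ\iota$ up to order $q$ vanish on the diagonal. By Taylor's theorem, these ramps contribute at most
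$$CM\Delta^{2q+2}=m^{b-4q-3+o(1)}\to0$$
to $\mathcal E(h)$. The $O(m)$ earlier windows lie within $O(1/m)$ of $\iota P$, where $h$ vanishes, so they contribute $O(1/m)$. Thus $\mathcal E(h)\to\|h\|^2$. Since $h(\iota u)=\|h\|^2$, (7) gives $\liminf v_n(\iota u)\ge\|h\|^2$.

*The limit.* Suppose $u$ lies outside the lines spanned by the edges of $P$. Multiply $\phi_0(u)$ by the $(q+1)$-st power of a product of affine functions that vanish on these lines but not at $u$. The result is orthogonal to $W$ and nonzero at $\iota u$, so the limit is positive.

If $P=[-a,a]$, use coordinates $(y_1,y_\perp)$ on $E$ with the diagonal as first axis. An element of $H_E$ is orthogonal to $W$ exactly when its expansion contains only $e_\beta$ with $|\beta_\perp|>q$. The limit is therefore
$$\sum_{|\beta_\perp|>q}e_\beta(y)^2=e^{-r^2}\sum_{j>q}\frac{r^{2j}}{j!}.\qquad∎$$

**Proof of Theorem 6.** Here $L\sim\log n$ and $\Delta=L^{2-2\theta+o(1)}\to0$, so Theorem 2(a) and Lemma 4 apply. Let $r\ge1$.

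For any step $i$, let $p$ be the last window of $\tau_i(u^*)$. Use $Q_r\phi(p)$ in (7), with $Q_r$ from (15) and $\varepsilon=C\Delta$. Together with (8), this gives
$$V_n\ge\frac{c^r}{r!+M\Delta^{2r}}.$$

For the upper bound, take the step $i$ from Lemma 4 and any $u\in\Pi$. Let $\Psi(t)$ be $\phi$ evaluated at the last window of $\tau_i(a_i+t(u-a_i))$. That window is affine in $t$, with speed at most $R$. Lemma 4 controls $s_n(\Psi)$ on $I=[0,\Delta/R]$, and (9) yields
$$V_n\le C^r\Big(\frac1{r!}+\frac{M^{o(1)}}{M\Delta^{2r}}\Big).$$

Choose $r=\lfloor L/((4\theta-3)\log L)\rfloor$. Then $c^r$ and $C^r$ are $M^{o(1)}$, while both $r!$ and $M\Delta^{2r}$ equal $M^{1/(4\theta-3)+o(1)}$. The two bounds agree, and $M=n^{1+o(1)}$. ∎
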